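# Sickest-First Escalation in Capacity-Limited Remote Patient Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-tier remote patient monitoring (RPM) service in which statistically identical patients share a limited number of intensive slots. Health follows the model of Chandak, Thapa, Bambos and Scheinker: a ±1 random walk that stops at a critical state and drifts downward under ordinary monitoring, with no cost for changing tiers. The benefit of a policy is the expected discounted event-free time that it adds. Suppose health declines at rates $\beta_o>\beta_i>0$ in the ordinary and intensive tiers. We prove that giving the slots to the sickest patients earns at least $\beta_i/\beta_o$ of the optimal benefit, for every population, capacity schedule and discount factor. For an unbounded health scale we prove three further results. First, no larger fraction holds for all discount factors, either for this rule or for any policy that does not know future capacity. Second, with constant capacity and $\beta_i$ of either sign, the rule has a positive guarantee uniform in the discount factor if and only if $\beta_i\neq0$. Third, under a closed-form condition on the parameters, the rule maximizes the benefit exactly in a service of any size.

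## I. Introduction

An RPM service observes patients at home and escalates some of them to closer supervision. Chandak, Thapa, Bambos and Scheinker [1] model this decision for one patient, whose health is a random walk with a drift set by the monitoring tier. They give conditions under which escalation below a health threshold is optimal. Later work treats multidimensional health [2] and the learning of monitoring policies [3].

Intensive monitoring takes clinician time, so a clinic must also choose between patients. The threshold rule then becomes *sickest-first*: fill the available slots from the bottom of the health scale. Single-patient results do not justify this rule. It may spend scarce slots on patients who soon become critical anyway, while a healthier patient, who could have benefited for much longer, deteriorates.

Allocating scarce treatment [4], [5] is a restless bandit problem [6]. Index policies for such problems can be suboptimal even in large systems [7]. Fluid policies come within $O(\sqrt N)$ of the optimum for $N$ arms, with a fixed finite state space and discount factor, but they use time-dependent priorities computed from the model [8]. Constant factors are known for certain bandits in which playing an arm reveals its state [9], and for stochastic depletion [10]. Our problem differs from depletion because treatment prolongs a patient's availability for further treatment. The closest probabilistic results concern pushing the lowest of several absorbed Brownian particles. McKean and Shepp [11] study two particles. Tang and Tsai [12] prove Aldous' conjecture that this rule asymptotically maximizes the number of survivors among many otherwise driftless particles with a common start. We know of no earlier guarantee for the model of [1] with shared capacity.

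We determine the worst-case loss of sickest-first when intensive monitoring slows deterioration without reversing it. If permanent intensive monitoring multiplies a patient's mean event-free time by $1/\rho$, then sickest-first earns at least the fraction $\rho$ of the achievable benefit, and this is tight. A tier that lengthens event-free time by 25% thus gives an 80% guarantee. The rule needs no parameter estimates or forecasts. We also cover tiers that halt or reverse deterioration.

The main step bounds the value lost when health is transferred from a healthier patient to a sicker one. It is a quantitative form of the balancing arguments used for shortest-queue routing [13]. Two later proofs borrow from the analysis of greedy algorithms [14] the idea of comparing with the union of two solutions.

Section II defines the service. Section III gives the guarantees, and Section IV examines worst-case performance. Section V treats heterogeneous patients and additional tiers. Proofs are in the Appendix.

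## II. The Shared RPM Service Model

There are finitely many patients $j=1,\dots,N$. Patient $j$ enrolls at a given time $e_j\ge0$ with a given positive health. From then on the patient has a **health state** $h_{j,t}\in\{0,1,\dots,H\}$, where $2\le H\le\infty$. State $0$ is **critical** and absorbing, and $T_j$ is the time at which it is reached. An enrolled patient with positive health is **active**, and $n_t$ is the number of active patients.

In period $t$ the service places a set $S_t$ of at most $M_t$ active patients in the intensive tier $i$. The others are in the ordinary tier $o$. The **capacity schedule** $(M_t)$ is any sequence of nonnegative integers. Active patients move independently. In tier $a$, health goes from $h$ to $h^+=\min\{h+1,H\}$ with probability $\lambda_a$, and to $h-1$ with probability $\mu_a=1-\lambda_a$. We write
$$\beta_a=\mu_a-\lambda_a,\qquad \delta=\lambda_i-\lambda_o,\qquad \rho=\frac{\beta_i}{\beta_o}=1-\frac{2\delta}{\beta_o}.$$
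An event-free period at time $t$ has value $w_t$.

**Assumption 1.**

a) $0<\lambda_o<1/2$ and $\lambda_o<\lambda_i<1$.

b) The weights $w_t$ are nonnegative, nonincreasing and summable.

This assumption holds throughout. The choice $w_t=\gamma^t$ gives discounting, and $w_t=\mathbf 1\{t<\tau\}$ counts event-free periods up to a horizon $\tau$.

### A. Optimal Monitoring Control

A policy may use the health history, private randomness, and all past and future capacities and enrollments. Let $\pi_o$ be the policy that never escalates. The **benefit** and the **usage** of a policy $\pi$ are
$$G(\pi)=\mathbb E_\pi\sum_t w_tn_t-\mathbb E_{\pi_o}\sum_t w_tn_t,\qquad U(\pi)=\mathbb E_\pi\sum_t w_t|S_t|.$$
Put $G^*=\sup_\pi G(\pi)$. The benefit gives no credit for time that patients would have had without escalation.

The simplified service of [1] charges $C_i$ per intensive period and $C_c$ at the critical state. Since $\gamma^{T_j}=\gamma^{e_j}-(1-\gamma)\sum_{e_j\le t<T_j}\gamma^t$, its total discounted cost is a constant minus
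$$(1-\gamma)C_c\,[G(\pi)-cU(\pi)],\qquad\text{where } w_t=\gamma^t,\quad c=\frac{C_i}{(1-\gamma)C_c}.$$
We therefore maximize $G-cU$ for a given $c\ge0$. When $c=0$, only capacity limits escalation.

Let $x$ list the health of the patients enrolled by time $t$, and let $n(x)$ count its positive entries. Let $V_t(x)$ be the largest expected value of $\sum_{s\ge t}w_s(n_s-c|S_s|)$. It satisfies the dynamic programming equation [15]
$$V_t(x)=\max_S Q_t(x,S),\qquad Q_t(x,S)=w_t\big(n(x)-c|S|\big)+\mathbb E[V_{t+1}(x')\mid x,S].\tag{1}$$
The function $V_t$ is symmetric in the entries of $x$. In comparisons we display only the entries that change.

### B. The Sickest-First Policy

**Definition 1.** A policy is **ordered** if no patient in $S_t$ is ever healthier than an active patient outside $S_t$. The **sickest-first** policy $\pi_{\rm SF}$ is the ordered policy with $|S_t|=\min\{M_t,n_t\}$.

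By symmetry, $G(\pi_{\rm SF})$ does not depend on how ties are broken.

## III. Analysis

Let $L^a_t(h)$ be the expected weighted event-free time, from period $t$ on, of one patient with health $h$ who always stays in tier $a$. Write $L_t=L^o_t$, and define the **score**
$$g_t(h)=\delta\,[L_{t+1}(h^+)-L_{t+1}(h-1)],\qquad h\ge1.$$
This is the gain from one intensive period when no other follows it.

**Lemma 1.**

a) $L_t$ is nondecreasing and concave, with increments at most $w_t/\beta_o$. Hence $g_t$ is nonincreasing and $0\le g_t\le(1-\rho)w_t$.

b) For any nonanticipating choice of the sets $S_t$, whether or not it respects capacity,
$$G=\mathbb E\sum_t\sum_{j\in S_t}g_t(h_{j,t}).$$

c) $\rho L^i_t(h)\le L_t(h)$ for all $t$ and $h$.

*Proof.* See Appendix A.

Sickest-first therefore collects the largest scores in each period. Its choices also affect which scores are available later, and the next lemma bounds this effect.

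**Lemma 2.** Let $\kappa\ge1$ and $\eta\ge0$ satisfy, for all $t$,
$$L_t^i\le\kappa L_t,\qquad \kappa\,[L_t(v)-L_t(v-m)]\le(1+\eta)L_t(m)\quad\text{for } m\in\{1,2\},\ m+2\le v\le H.\tag{2}$$
Then the following hold for every $c\ge0$, every capacity schedule and every state of the other patients.

a) $L_t(u)\le V_t(u)-V_t(0)\le\kappa L_t(u)$.

b) $0\le V_t(v)-V_t(u)\le\kappa[L_t(v)-L_t(u)]$ for $u\le v$.

c) Suppose that $m=1$ and $v-u$ is positive and odd, or that $m=2$ and $v-u\ge2$. Then
$$V_t(u,v)-V_t(u+m,v-m)\le\eta\,[L_t(u+m)-L_t(u)].$$

*Proof.* See Appendix B.

In part c), the loss to the entire service is bounded in terms of the sicker patient alone. This is why the resulting guarantee does not deteriorate with the population or the horizon.

**Theorem 1.** Let $\lambda_i<1/2$. For every $H$, every set of patients and every capacity schedule:

a) $G(\pi_{\rm SF})\ge\rho\,G^*$.

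b) For each $c\ge0$ there is an ordered policy $\hat\pi$ such that $G(\hat\pi)-cU(\hat\pi)\ge\rho\,G(\pi)-cU(\pi)$ for every policy $\pi$.

*Proof.* See Appendix C.

Since $\pi_{\rm SF}$ does not depend on the weights, part a) holds for all horizons and discount factors at once, against a competitor tuned separately to each. In part b), the number of patients escalated may depend on the whole state and schedule.

The next results use the regime analyzed in [1].

**Assumption 2.** $H=\infty$, and $w_t=\gamma^t$ with $0<\gamma<1$.

The first-passage formula for the simple random walk [16, Ch. XIV] then gives
$$L_t^a(h)=\gamma^t\,\frac{1-\phi_a^h}{1-\gamma},\qquad \phi_a=\frac{1-\sqrt{1-4\lambda_a\mu_a\gamma^2}}{2\lambda_a\gamma},\qquad g_t(h)=g_0(1)\,\gamma^t\phi_o^{h-1}.\tag{3}$$

**Theorem 2.** Under Assumption 2, for every $\lambda_i\in(\lambda_o,1)$, both parts of Theorem 1 hold with $\rho$ replaced by
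$$\rho_\gamma=\min\Big\{1,\ \frac{1-\phi_o}{\phi_o^2(1-\phi_i)}\Big\}.$$
In particular, suppose that
$$\phi_o^2(1-\phi_i)\le1-\phi_o.\tag{4}$$
Then $G(\pi_{\rm SF})=G^*$, and for every $C_i\ge0$ some ordered policy minimizes the total cost.

*Proof.* See Appendix C.

## IV. Performance

We first evaluate the guarantees at $\lambda_o=0.2$, the value used in [1]. Decimals are rounded down.

| $\lambda_i$ | Guarantee for every $\gamma$ | Guarantee at $\gamma=0.9$, $H=\infty$ |
|---|---|---|
| 0.3 | 2/3 | 1 |
| 0.4 | 1/3 | 0.77 |
| 0.5 | 0 | 0.55 |

Condition (4) is sharp in the deterministic limit $\lambda_o\to0$, $\lambda_i\to1$, where it reads $\gamma+\gamma^2\le1$. To see this, take $C_i=0$ and two patients with health 1 and 2. Let $M_1=M_2=0$, with one slot in all other periods. Sickest-first has cost $(\gamma^2+\gamma^3)C_c$, while escalating the healthier patient has cost $\gamma C_c$.

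We next consider the worst case under constant capacity. For $M\ge1$, let $R_M$ be the infimum of $G(\pi_{\rm SF})/G^*$ under Assumption 2 with $M_t\equiv M$. The infimum is over $\gamma$ and over all nonempty sets of patients, with any enrollment times and initial health.

**Theorem 3.** For every $M\ge1$:

a) If $\lambda_i\le1/2$, then $R_M=\beta_i/\beta_o$.

b) If $\lambda_i>1/2$, then $\beta_o|\beta_i|/7\le R_M\le3|\beta_i|/\beta_o^2$.

*Proof.* See Appendix D.

Theorem 1a) is therefore tight for clinics of every size. For fixed $\lambda_o$, the worst-case ratio has order $|1-2\lambda_i|$ on both sides of $1/2$. It vanishes exactly when intensive monitoring halts the decline without reversing it.

One might hope for a better guarantee from a more elaborate rule. Call a policy **online** if its decision in period $t$ does not use $M_{t+1},M_{t+2},\dots$. It may randomize and may know all other data.

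**Theorem 4.** For every $\varepsilon>0$ there are a discount factor, a cohort enrolled at time 0, and finitely many capacity schedules with the following property. Under Assumption 2, every online policy $\pi$ has
$$G(\pi)\le(\max\{\rho,0\}+\varepsilon)\,G^*$$
on at least one of these schedules.

*Proof.* See Appendix E.

For $\lambda_i<1/2$, sickest-first thus has the best guarantee that any online policy can give uniformly in $\gamma$. Theorem 4 also shows that the lower bound in Theorem 3b) does not extend to arbitrary schedules.

## V. Conclusions and Extensions

When intensive monitoring slows a decline, rationing it by severity secures the fraction $\beta_i/\beta_o$ of the achievable benefit. Improving on this in the worst case requires information about future capacity.

Part of the guarantee survives when patients differ. Give each patient $j$ their own $H^j$, weights $w^j_t$ and probabilities $\lambda_o^j<\lambda_i^j<1/2$, satisfying Assumption 1. Define $G$ using each patient's own weights, and let $g_t^j$ be the corresponding scores. Let $\pi_g$ fill the slots with the active patients of largest score.

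**Theorem 5.** With $\rho_{\min}=\min_j\beta_i^j/\beta_o^j$, and for every capacity schedule,
$$G(\pi_g)\ge\frac{\rho_{\min}}{1+\rho_{\min}}\,G^*.$$

*Proof.* See Appendix F.

For identical patients, Theorem 1a) also holds with any number of intermediate tiers, each with its own capacity schedule. The rule then assigns the strongest slots to the sickest patients, and $\beta_i$ refers to the strongest tier (Appendix C).

We have not determined $R_M$ exactly for $\lambda_i>1/2$, nor the best guarantee at a fixed $\gamma$. Switching costs and health-dependent probabilities are not covered.

## Appendix: Proofs

We generate health from independent uniform variables $\omega_{j,t}$. An active patient in tier $a$ steps up exactly when $\omega_{j,t}<\lambda_a$. Suppose two copies of a patient use the same variables, and the first starts at least as healthy and is intensive whenever the second is. Then the first stays at least as healthy. We call this the monotone coupling.

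### A. Proof for Lemma 1

a) Under ordinary monitoring, the mean time to reach 0 from 1 is at most $1/\beta_o$. The weights are nonincreasing, so $L_t(1)\le w_t/\beta_o$.

Put $d_t(h)=L_t(h)-L_t(h-1)$, with $d_t(H+1)=0$ if $H<\infty$. First-step analysis gives
$$d_t(1)=w_t+\lambda_o[d_{t+1}(1)+d_{t+1}(2)],$$
$$d_t(h)=\lambda_od_{t+1}(h+1)+\mu_od_{t+1}(h-1),\qquad 2\le h\le H.$$
Suppose $d_{t+1}$ is nonnegative and nonincreasing. Then $d_t$ is nonnegative, and it is nonincreasing on $h\ge2$. Moreover,
$$d_t(1)-d_t(2)=w_t-\beta_od_{t+1}(1)+\lambda_o[d_{t+1}(2)-d_{t+1}(3)]\ge0.$$
Backward induction proves the claims about $L_t$ for finitely supported weights. Truncating the weights and taking a limit gives the general case. The claims about the score follow from $g_t(h)=\delta[d_{t+1}(h)+d_{t+1}(h+1)]$.

b) If an active patient moves from $h$ to $h'$, then
$$w_t+\mathbb E L_{t+1}(h')-L_t(h)=g_t(h)\,\mathbf 1\{\text{the patient is intensive}\}.\tag{5}$$
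Sum over time and over patients. The terms in $L$ telescope, and $L_t\to0$ uniformly.

c) Apply b) to one patient who is always intensive from time $t$. By a), this gives $L_t^i(h)-L_t(h)\le(1-\rho)L_t^i(h)$. ∎

Since $g_t$ is nonincreasing, (5) has a further consequence. If health states $1\le u\le v$ move to $u'$ and $v'$ under the same tier, then
$$\mathbb E[L_{t+1}(v')-L_{t+1}(u')]\le L_t(v)-L_t(u).\tag{6}$$

### B. Proof for Lemma 2

a) For the lower bound, leave the displayed patient in the ordinary tier and manage the others optimally.

For the upper bound, take any policy. The displayed patient contributes at most $L_t^i(u)\le\kappa L_t(u)$, by the monotone coupling. The decisions for the others form a feasible randomized policy for the service without that patient, whose trajectory can be simulated privately. So the others contribute at most $V_t(0)$.

For b) and c), we may assume that $M_t=0$ from some time $\tau$ after the last enrollment. This changes $V_t$ by at most $N(1+c)\sum_{s\ge\tau}w_s$, so the inequalities pass to the limit $\tau\to\infty$. For $t\ge\tau$ we have $V_t(x)=\sum_jL_t(x_j)$, and both parts follow from Lemma 1a). We proceed by backward induction.

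b) The case $u=0$ follows from a). For $u\ge1$, the two states have the same feasible sets and the same immediate rewards. Fix a set $S$ and use the same uniform variables in both. Then $u'\le v'$, and the induction hypothesis and (6) give
$$0\le Q_t(v,S)-Q_t(u,S)\le\kappa[L_t(v)-L_t(u)].$$
The same bounds hold for the difference of the maxima over $S$.

c) We first treat $v-u\ge m+2$.

If $u=0$, parts a) and b) and condition (2) give
$$\begin{aligned}V_t(0,v)-V_t(m,v-m)&=[V_t(0,v)-V_t(0,v-m)]-[V_t(m,v-m)-V_t(0,v-m)]\\&\le\kappa[L_t(v)-L_t(v-m)]-L_t(m)\le\eta L_t(m).\end{aligned}$$

If $u\ge1$, the two states again have the same feasible sets and immediate rewards. Fix $S$, use the same uniform variables, and let $(u,v)$ move to $(u',v')$. Since $u+m\le H-2$, the entry $u+m$ moves to $u'+m$. There are two cases.

- Suppose $v<H$ or the second patient steps down. Then $v-m$ moves to $v'-m$. The gap $v'-u'$ is at least $m$ and has the parity of $v-u$, so the induction hypothesis applies.
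- Suppose $v=H$ and the second patient steps up. The next states are $(u',H)$ and $(u'+m,H-m+1)$. For $m=1$, the second has at least the value of the first, by b). For $m=2$, part b) lets us lower the second to $(u'+2,H-2)$, and the induction hypothesis applies because $H-u'\ge3$.

In both cases the next-period values differ by at most $\eta[L_{t+1}(u'+m)-L_{t+1}(u')]$. Take expectations, use (6), and maximize over $S$.

Two small gaps remain. If $v-u=m$, the two states are permutations of each other. If $m=2$ and $v-u=3$, then $(u+2,v-2)$ is a permutation of $(u+1,v-1)$. The claim then follows from the case $m=1$ just proved, because $L_t(u+1)\le L_t(u+2)$. ∎

### C. Proof for Theorems 1 and 2

We show that whenever (2) holds, both parts of Theorem 1 hold with the factor $1/(1+\eta)$.

**One exchange.** Let $j,k\notin S$ be active patients with health $a\le b$ respectively, where $|S|<M_t$. We claim that
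$$Q_t(x,S\cup\{k\})-Q_t(x,S\cup\{j\})\le\eta\,g_t(a).\tag{7}$$
The two choices give the same probability that both patients step up, and the same probability that both step down. Since $\mu_o\lambda_i-\mu_i\lambda_o=\delta$, the left side of (7) equals
$$\delta\,\mathbb E\big[V_{t+1}(a-1,b^+)-V_{t+1}(a^+,b-1)\big],$$
where the expectation is over the other patients.

If $a=b$, this is zero by symmetry. If $a<b$, then $a^+=a+1$ and $b-1\ge b^+-2$. Apply Lemma 2b), and then Lemma 2c) with $u=a-1$, $v=b^+$ and $m=2$. The expression is at most $\eta\delta[L_{t+1}(a+1)-L_{t+1}(a-1)]=\eta g_t(a)$.

**Summing the losses.** At each $(t,x)$, take a maximizer $S^*$ in (1), and let $\hat S$ consist of the $|S^*|$ sickest active patients. Exchange the members of $S^*\setminus\hat S$ for those of $\hat S\setminus S^*$, one at a time. By (7),
$$Q_t(x,\hat S)\ge V_t(x)-\eta\sum_{j\in\hat S}g_t(x_j).$$
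Let $\hat\pi$ be the ordered policy that chooses $\hat S$. Sum this inequality along its trajectory, and use Lemma 1b) and $V_t\to0$. For every policy $\pi$ we obtain
$$G(\pi)-cU(\pi)\le(1+\eta)G(\hat\pi)-cU(\hat\pi).$$
Applying this with $(1+\eta)c$ in place of $c$ and dividing by $1+\eta$ gives part b).

When $c=0$, Lemma 2b) shows that $Q_t(x,S)$ is nondecreasing in $S$. We may then take $|S^*|=\min\{M_t,n(x)\}$, so that $\hat\pi=\pi_{\rm SF}$. This gives part a).

**The constants.** For Theorem 1, take $\kappa=1+\eta=1/\rho$. Condition (2) follows from Lemma 1c) and the concavity of $L_t$.

For Theorem 2, take $\kappa=(1-\phi_i)/(1-\phi_o)$. The monotone coupling gives $\phi_i\le\phi_o$, so $\kappa\ge1$ and
$$\frac{L^i_t(h)}{L_t(h)}=\kappa\,\frac{1+\phi_i+\dots+\phi_i^{h-1}}{1+\phi_o+\dots+\phi_o^{h-1}}\le\kappa.$$
For $v-m\ge2$, we have $L_t(v)-L_t(v-m)=\phi_o^{v-m}L_t(m)\le\phi_o^2L_t(m)$. Hence (2) holds with $1+\eta=\max\{1,\kappa\phi_o^2\}$. ∎

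**Intermediate tiers.** Let $c=0$. Give a patient whose tier has improvement probability $\lambda\in[\lambda_o,\lambda_i]$ the score $(\lambda-\lambda_o)g_t(h)/\delta$. Lemmas 1 and 2 hold with the same proofs. By Lemma 2b), some optimal assignment uses the strongest available slots.

Go through the patients from the sickest upward, and exchange each one's tier with the strongest tier held by the patients not yet processed. As in (7), raising patient $j$ from $\lambda$ to $\lambda'$ loses at most $\eta(\lambda'-\lambda)g_t(x_j)/\delta$. This is at most $\eta$ times the final score of $j$, so the summation above applies unchanged.

### D. Proof for Theorem 3

**Upper bounds.** Fix $\varepsilon>0$ and a large integer $\ell$, and put $\tau=\lceil(1+\varepsilon)\ell/\beta_o\rceil$. Enroll $M$ patients with health $\ell$ at time 0. At each time $t<\tau$, enroll $M$ more with health 1.

Break ties in favor of the newest patients. Before time $\tau$, sickest-first then escalates each health-1 enrollee once, on arrival, and escalates nobody else. By Hoeffding's inequality, each patient who started at $\ell$ has expected health $o(1)$ at time $\tau$, as $\ell\to\infty$.

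Let $f(h)=h^2/(2\beta_o)+h/(2\beta_o^2)$. Under ordinary monitoring, $\mathbb Ef(h')-f(h)=-h$. So an ordinary walk started at 2 has $\sum_{k\ge0}\mathbb Eh_k\le f(2)\le3/\beta_o^2$. The health-1 enrollees therefore have expected total health at most $3M\lambda_i/\beta_o^2$ at time $\tau$.

Put $\Lambda=L^i_0(1)$, so that $L_t^i(h)\le\Lambda h$. The scores collected before $\tau$ sum to at most $2\delta M\tau/\beta_o$. Those collected from $\tau$ on have expectation at most $\Lambda\sum_j\mathbb Eh_{j,\tau}$.

A competitor can keep the $M$ patients who started at $\ell$ permanently intensive. Its benefit is $M[L_0^i(\ell)-L_0(\ell)]$. For $\gamma$ near 1, it follows that
$$R_M\le\frac{2\delta\tau/\beta_o+\Lambda\,(3\lambda_i/\beta_o^2+o(1))}{\Lambda\,(1+\phi_i+\dots+\phi_i^{\ell-1})-\ell/\beta_o},$$
where the $o(1)$ term does not depend on $\gamma$. Let $\gamma\to1$, and then $\ell\to\infty$.

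- If $\lambda_i<1/2$, then $\Lambda\to1/\beta_i$ and $\phi_i\to1$. Since $1/\beta_i-1/\beta_o=2\delta/(\beta_i\beta_o)$, the bound tends to $(1+\varepsilon)\rho$.
- If $\lambda_i\ge1/2$, then $\Lambda\to\infty$ and $\phi_i\to\mu_i/\lambda_i$. The bound tends to $3\lambda_i(1-\mu_i/\lambda_i)/\beta_o^2=3|\beta_i|/\beta_o^2$.

Together with Theorem 1, this proves a) and the upper bound in b).

For the lower bound in b), write $\alpha=\lambda_i-\mu_i>0$ and $\phi=\phi_o$. If $\phi\le0.6$, then (4) holds and sickest-first is optimal. We may therefore assume $\phi>0.6$.

**Step 1: the union of two policies.** Run $\pi_{\rm SF}$ and an arbitrary policy $\pi$ on the same uniform variables. Let $S_t$ and $S_t^\pi$ be their intensive sets, and let $X_{j,t}$ be health under $\pi_{\rm SF}$.

Run a third system that escalates $S_t\cup S_t^\pi$, and call its health $Z_{j,t}$. By the monotone coupling it dominates both systems. Its benefit is $G(\pi_{\rm SF})+\Delta$, where
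$$\Delta=\mathbb E\sum_j\sum_{t\ge e_j}w_t\mathbf 1\{X_{j,t}=0<Z_{j,t}\}.$$

Apply Lemma 1b) to this system. Whenever $X_{j,t}\ge1$, we have $g_t(Z_{j,t})\le g_t(X_{j,t})$. So the members of $S_t$ contribute at most $G(\pi_{\rm SF})$. The members of $S^\pi_t$ with $X_{j,t}\ge1$ also contribute at most $G(\pi_{\rm SF})$, because $S_t$ maximizes the total score in state $X$. Hence
$$G(\pi)\le G(\pi_{\rm SF})+\Delta,\qquad\Delta\le G(\pi_{\rm SF})+\Gamma,\qquad\Gamma=\mathbb E\sum_t\ \sum_{j\in S_t^\pi:\,X_{j,t}=0}g_t(1).\tag{8}$$

Let $K_t$ count the patients with $T_j\le t$ under $\pi_{\rm SF}$, so that $K_t=0$ for $t\le0$. Put $z_t=\mathbb E\min\{M,K_t\}$. Then
$$\Gamma\le g_0(1)\sum_t\gamma^tz_t.\tag{9}$$

**Step 2: critical events leave the slots usefully occupied.** Let $y_t(m)$ count the patients in $S_t$ with health at most $m$. We claim that, for $t\ge0$ and $s\ge1$,
$$\mathbb E\,y_t(2s)\ge\alpha\,\mathbb E\min\{M,K_t-K_{t-s}\}\ge\alpha(z_t-z_{t-s}).\tag{10}$$
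The second inequality is immediate. For the first, condition on the history up to $t_0=\max\{t-s,0\}$.

Call an active patient *exposed* at time $r\in[t_0,t]$ if their health is at most $t-r$. Exposed patients are strictly sicker than all other active patients. Health falls by at most one per period, so an active patient who is not exposed stays active and unexposed through time $t$.

Let $\mathcal A$ consist of the patients with $e_j\le t$ who are exposed at time $\max\{t_0,e_j\}$. This set is known at $t_0$. It contains everyone who is exposed at some time in $[t_0,t]$, so $|\mathcal A|\ge K_t-K_{t-s}$. Its members have health at most $2s$ at time $t$.

Let $B_r$ count the members of $\mathcal A$ with $T_j>r$, including those not yet enrolled. Then $B_r$ is nonincreasing, $B_{t_0}=|\mathcal A|$, and $y_t(2s)\ge\min\{M,B_t\}$. We use two facts, each conditional on the history up to time $r$.

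*(i) If $B_r\le M$, then $\mathbb EB_t\ge(\alpha/\lambda_i)B_r$.*

From time $r$ on, at most $M$ patients are exposed, so all of them are intensive. A remaining member who becomes critical by time $t$ is exposed until then, and hence follows the always-intensive walk. That walk reaches 0 with probability at most $\mu_i/\lambda_i=1-\alpha/\lambda_i$.

*(ii) If $B_r>M$ and $r<t$, then $\mathbb E[B_{r+1}\mid B_{r+1}\le M]\ge\lambda_iM$ whenever the conditioning event has positive probability.*

The variable $B_{r+1}$ is a sum of $B_r$ independent Bernoulli variables, and only active members with health 1 can fail. Every active patient with health 1 is a member, and either all of them or $M$ of them are intensive. In both cases, $M$ of the Bernoulli variables have success probability at least $\lambda_i$.

Let $W$ be the sum of these $M$ variables, $p$ its mass function, and $W'$ the sum of the rest. A sum of independent Bernoulli variables has a log-concave mass function [17]. The support of $p$ is an interval ending at $M$, and on it the ratio
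$$\frac{\mathbb P(B_{r+1}=k)}{p(k)}=\sum_{m\ge0}\mathbb P(W'=m)\,\frac{p(k-m)}{p(k)}$$
is therefore nondecreasing in $k$. Also $B_{r+1}\ge W$. So the conditional law in (ii) is the law of $W$ reweighted by a nondecreasing function. Its mean is at least $\mathbb EW\ge\lambda_iM$.

If $|\mathcal A|\le M$, apply (i) at $t_0$. Otherwise, either $B_t>M$, or there is a first time at which $B_r\le M$. In the latter event, (ii) and (i) show that $B_t$ has conditional mean at least $\alpha M$. In all cases $\mathbb E\min\{M,B_t\}\ge\alpha\min\{M,|\mathcal A|\}$, which proves (10).

**Step 3: summation.** For $h\ge1$, we have $\phi^{h-1}\ge(1-\phi^2)\sum_{s:\,2s\ge h}\phi^{2s-1}$. Lemma 1b), together with (3), (10) and (9), gives
$$\begin{aligned}G(\pi_{\rm SF})&\ge\alpha\,g_0(1)(1-\phi^2)\sum_{s\ge1}\phi^{2s-1}\sum_t\gamma^t(z_t-z_{t-s})\\&\ge\alpha\,\Gamma\,(1-\phi^2)\sum_{s\ge1}\phi^{2s-1}(1-\gamma^s)=\alpha\phi\,\frac{1-\gamma}{1-\gamma\phi^2}\,\Gamma.\end{aligned}$$
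Now $(1-\gamma\phi^2)/(1-\gamma)=1+\gamma L_0(2)\le3/\beta_o$ and $\phi>0.6$. Thus $\Gamma\le5G(\pi_{\rm SF})/(\alpha\beta_o)$. By (8),
$$G(\pi)\le\Big(2+\frac5{\alpha\beta_o}\Big)G(\pi_{\rm SF})\le\frac7{\alpha\beta_o}\,G(\pi_{\rm SF}).\qquad∎$$

### E. Proof for Theorem 4

**The instances.** Choose $b>0$ with $b\beta_i<2\delta$, and $\theta\in(0,1)$ with $b\beta_i<2\delta(1-\theta)$. Fix an integer $k\ge2$, and let $\ell$ be a large multiple of $k^{k-1}$.

For $r=1,\dots,k$, group $r$ has $N_r=k^{k-r}$ patients with initial health $3r\ell$. Put
$$\ell_r=\ell/N_r,\qquad t_r=\lceil(3r\ell+2\delta\theta\ell_r)/\beta_o\rceil.$$
Schedule $r$ has one slot for $t<\ell$, has $N$ slots in the window $t_r\le t<t_r+b\ell_r$, and has none otherwise. All windows end by a time $\tau=O(\ell)$.

Let $u_{j,t}$ count the intensive periods of patient $j$ before $t$, and put
$$\bar h_{j,t}=h_{j,0}-\beta_ot+2\delta u_{j,t}.$$
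The process $h_{j,t}-\bar h_{j,t}$, stopped at $T_j$, is a martingale whose increments have variance at most 1. By Doob's inequality, with probability $1-O(\ell^{-1/3})$ uniformly over policies,
$$|h_{j,t}-\bar h_{j,t}|\le\ell^{2/3}\quad\text{for all } j\text{ and all } t\le\min\{\tau,T_j\}.\tag{11}$$
Let $I=\sum_t|S_t|$. Since $I=O(\ell)$, the failure of (11) contributes $o(\ell)$ to $\mathbb EI$.

**A policy that knows $r$.** Give each member of group $r$ exactly $\ell_r$ of the first $\ell$ periods, and escalate the whole group during its window. Nobody can become critical by time $\ell$. From then until the window ends, these patients have
$$\bar h_{j,t}\ge\big(2\delta(1-\theta)-b\max\{\beta_i,0\}\big)\ell_r-O(1).$$
On (11) they all remain active. Hence $\mathbb EI\ge(1+b)\ell-o(\ell)$.

**An online policy.** Its first $\ell$ periods have the same law under all $k$ schedules. Some group $r$ receives at most $\ell/k$ of these periods in expectation. Use schedule $r$, and consider time $t_r$ on the event (11).

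- Patients in earlier groups have $\bar h_{j,t_r}\le-\ell$, so they are critical.
- A member of group $r$ has $\bar h_{j,t_r}\le2\delta(u_{j,\ell}-\theta\ell_r)$, and so is active only if $u_{j,\ell}\ge\theta\ell_r/2$. The expected number of such members is at most $2N_r/(\theta k)$.
- Later groups contain at most $N_r/(k-1)$ patients.

Therefore
$$\mathbb EI\le\ell\Big(1+\frac{2b}{\theta k}+\frac b{k-1}\Big)+o(\ell).$$

**From usage to benefit.** For fixed $\ell$, escalation is possible at only finitely many pairs $(t,h)$. At each of them, $g_t(h)\to2\delta/\beta_o$ as $\gamma\to1$. By Lemma 1b), $G=(1+o(1))(2\delta/\beta_o)\,\mathbb EI$, uniformly over policies.

Take $k$ large, then $\ell$ large, then $\gamma$ near 1. The resulting upper bound on $G(\pi)/G^*$ approaches $1/(1+b)$. Finally, let $b\uparrow2\delta/\beta_i$ if $\beta_i>0$, and $b\to\infty$ otherwise. Then $1/(1+b)\to\max\{\rho,0\}$. ∎

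### F. Proof for Theorem 5

The derivation of (8) uses only Lemma 1 for each patient separately, the monotone coupling, and the fact that the reference policy maximizes the total score in each period. So (8) holds for $\pi_g$ under any schedule, with each patient's own weights and scores.

Every term of $\Gamma$ has $X_{j,t}=0<Z_{j,t}$, and $g^j_t(1)\le(1-\rho_{\min})w^j_t$ by Lemma 1a). Hence $\Gamma\le(1-\rho_{\min})\Delta$. Substituting in (8) gives $\Delta\le G(\pi_g)/\rho_{\min}$, and so $G(\pi)\le(1+1/\rho_{\min})\,G(\pi_g)$. ∎
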